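# Forgetting outage times and order makes N−k look-ahead security-constrained AC optimal power flow NEXP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the three formulations of Look-ahead Security-constrained Optimal Power Flow (LASCOPF) under the $N-k$ contingency criterion given by Varawala, Dán, Hesamzadeh, & Baldick (2023). The first is comprehensive, the second makes the dispatch independent of the outage times, and the third makes it independent of their order as well. We take generator contingencies, fix any horizon of $T\ge3$ intervals and let $k$ be part of the input. Under AC power flow, we prove that deciding feasibility up to a tolerance is $\Sigma^p_{2T-1}$-complete, PSPACE-complete and NEXP-complete, respectively. Hence, unless these classes collapse, each reduction in size makes the problem harder in the worst case. Under DC power flow with line limits retained after outages, exact feasibility is coNP-complete, PSPACE-hard and EXP-complete, respectively. For the third formulation we also obtain two results, in both models, that need no complexity assumption. For every fixed $k\ge2$ and $\delta>0$, no multitape Turing machine decides it in time $O(L^{k-\delta})$ on inputs of $L$ bits. When $k$ is part of the input, no polynomial-time test decides whether it has the same optimal value as the comprehensive formulation.

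*Keywords:* OR in energy; Optimal power flow; Look-ahead; $N-k$ contingency criterion; Computational complexity

## 1. Introduction

Ramping limits tie the dispatch of a power system in one interval to the dispatch in the next. An operator who wants to withstand $k$ outages must therefore plan a re-dispatch for every way in which they could unfold over the planning horizon. The resulting problem is known as LASCOPF, and its main practical difficulty is the number of scenarios.

Varawala, Hesamzadeh, Dán, & Baldick (2022) proposed letting scenarios share a dispatch under DC power flow. Varawala et al. (2023) carried the idea over to general constraints and to AC power flow. From the comprehensive formulation LASCOPF$_k$, they obtain LASCOPF-r$_k$ by forgetting when the outages occurred, and then LASCOPF-ru$_k$ by forgetting their order. The last formulation has one dispatch per interval and per set of failed generators. Their equivalence theorems assume that certain post-contingency dispatches are componentwise comparable and, under AC power flow, that a convexity conjecture holds. They report shorter solution times for $k\le2$ and close by asking for exact conditions for equivalence. This leaves open whether the smaller formulations are easier in general, how much further the work can be reduced, and whether equivalence can be recognised from the data.

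The complexity results that we know of do not settle these questions. AC feasibility in a single interval is NP-hard on trees (Lehmann, Grastien, & Van Hentenryck, 2016) and strongly NP-hard on general networks (Bienstock & Verma, 2019). These bounds apply equally to all three formulations. Goerigk, Lendl, & Wulf (2022) showed that robust combinatorial problems with $T$ stages can be $\Sigma^p_{2T-1}$-complete, and our result for the comprehensive AC formulation is an analogue of theirs. Castro, Bodur, & Song (2022) merge decision variables across a stochastic scenario tree in order to make it more tractable. We are not aware of an earlier lower bound that separates the three LASCOPF formulations.

Several of our ideas come from complexity theory. Restricting what a decision may depend on is known to raise complexity in games with imperfect recall (Koller & Megiddo, 1992) and in dependency quantified formulas (Peterson, Reif, & Azhar, 2001). Checking an exponentially long table through a few of its entries underlies the work of Babai, Fortnow, & Lund (1991). Adachi, Iwata, & Kasai (1984) derived unconditional polynomial lower bounds for games from the time hierarchy. Our contribution is to show that ramping constraints between merged scenarios can perform such checks with three intervals, and that $k$ outages suffice to simulate about $L^k$ steps of computation.

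The article is organised as follows. In Section 2, we state the formulations. In Section 3, we prove the reductions for an abstract system that does not depend on the power flow model. We realise that system with DC power flow in Section 4 and with AC power flow in Section 5, which gives the results in Table 1. In Section 6, we derive consequences for equivalence conditions and contingency filtering. Section 7 concludes.

**Table 1.** Complexity of feasibility for fixed $T\ge3$. In the first three rows $k$ is part of the input. The last row refers to multitape Turing machines and any $\delta>0$.

| Formulation | DC, line limits in all scenarios, exact | AC, up to a tolerance |
|---|---|---|
| LASCOPF$_k$ | coNP-complete | $\Sigma^p_{2T-1}$-complete |
| LASCOPF-r$_k$ | PSPACE-hard | PSPACE-complete |
| LASCOPF-ru$_k$ | EXP-complete | NEXP-complete |
| LASCOPF-ru$_k$, fixed $k\ge2$ | not in time $O(L^{k-\delta})$ | not in nondeterministic time $O(L^{k-\delta})$ |

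Our AC model is that of Varawala et al. (2023). Our DC model is an instance of their general formulation, but it differs from their specific DC model, which drops line limits after an outage. We prove nothing about the latter. All our bounds are worst-case bounds on constructed networks, and they contradict neither the conditional equivalence theorems nor the experiments of that article.

## 2. LASCOPF under the $N-k$ contingency criterion

### 2.1. Constraints

An instance consists of a connected network given as a list of lines, generators $\mathcal G$, contingencies $\mathcal C\subseteq\mathcal G$, a bound $k\le|\mathcal C|$, demands $D_{n,t}$ for buses $n$ and intervals $t=1,\dots,T$, and an initial dispatch. All data are rational, and $L$ denotes their length in bits. The scenarios are not listed in the input.

Consider interval $t$ with the set $S\subseteq\mathcal C$ out of service. Under AC power flow, a dispatch $(v,p,q)$ must satisfy the static constraints

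$$\sum_{g\text{ at }n}(p_g+\jmath q_g)-D_{n,t}=v_n\sum_{n'}Y^*_{nn'}v^*_{n'},\qquad \underline V_n\le|v_n|\le\overline V_n, \tag{1a}$$

$$\underline P_g\le p_g\le\overline P_g,\ \ |q_g|\le\overline Q_g\quad(g\notin S),\qquad p_g=q_g=0\quad(g\in S). \tag{1b}$$

In the base-case $S=\emptyset$, the apparent power at both ends of each line is limited as well.

Under DC power flow, a dispatch is a vector $p$ that satisfies the active power part of (1b) and admits angles $\theta$ with

$$\sum_{g\text{ at }n}p_g-D_{n,t}=\sum_{n'\sim n}\frac{\theta_n-\theta_{n'}}{X_{nn'}},\qquad \frac{|\theta_n-\theta_{n'}|}{X_{nn'}}\le\overline K_{nn'}. \tag{2}$$

Here $X_{nn'}$ is the reactance of a line and $\overline K_{nn'}$ is its limit. We impose (2) for every $S$.

We describe a formulation by a directed *scenario graph*. Every node $\nu$ has an interval $t(\nu)$, an outage set $S(\nu)$ with at most $k$ elements, and a dispatch that obeys the corresponding static constraints. Every arc $\nu'\to\nu$ leads to the next interval and imposes

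$$|p_g(\nu)-p_g(\nu')|\le\overline R_g\qquad(g\notin S(\nu)). \tag{3}$$

Interval 1 has a single node, the *root*. It has no outages and is tied to the initial dispatch by (3). The objective is the generation cost of the base-case nodes.

### 2.2. Comprehensive and reduced formulations

**LASCOPF$_k$** uses the *comprehensive tree*. Its nodes are the tuples $(t;c_1,u_1,\dots,c_s,u_s)$ with $0\le s\le k$, distinct $c_i\in\mathcal C$ and outage times $1\le u_1\le\dots\le u_s<t$. The parent of a node lies in interval $t-1$ and is obtained by deleting the outages with $u_i=t-1$.

**LASCOPF-r$_k$** uses the *ordered graph*. For $t\ge2$, its nodes are the pairs $(t,\sigma)$, where $\sigma$ is a sequence of at most $k$ distinct contingencies. There is an arc $(t-1,\sigma')\to(t,\sigma)$ whenever $\sigma'$ is a prefix of $\sigma$, possibly empty or equal to $\sigma$.

**LASCOPF-ru$_k$** uses the *unordered graph*. For $t\ge2$, its nodes are the pairs $(t,S)$ with $|S|\le k$. There is an arc $(t-1,S')\to(t,S)$ whenever $S'\subseteq S$.

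Each graph arises from the preceding one by identifying nodes. For $T=2$, all three are stars that differ only in duplicated leaves.

**Observation 1.** A feasible solution of LASCOPF-ru$_k$ yields one of LASCOPF-r$_k$, and a feasible solution of LASCOPF-r$_k$ yields one of LASCOPF$_k$, with the same base-case. For $T\le2$ the three formulations are equivalent.

Thus three intervals are the fewest for which the formulations can differ. From now on, $T\ge3$ is fixed.

### 2.3. Decision problems

Feasible AC dispatches may be irrational, so we allow a tolerance. A formulation is *$\varepsilon$-feasible* if some choice of dispatches violates no constraint by more than $\varepsilon$, with complex equations measured in modulus. In the *approximate problem*, a rational $\varepsilon>0$ is part of the input. The answer must be yes for feasible instances and no for instances that are not $\varepsilon$-feasible. Membership in a complexity class means that some language in the class separates these two cases. Our hardness reductions always produce one of the two cases, so they apply to exact feasibility too.

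We write EXP and NEXP for deterministic and nondeterministic time $2^{\mathrm{poly}(L)}$. Running times refer to multitape Turing machines. We use the following standard results.

- Deciding quantified Boolean formulas is PSPACE-complete. With $2T-1$ alternating blocks, the first existential, it is $\Sigma^p_{2T-1}$-complete (Stockmeyer, 1976).
- Alternating polynomial time equals PSPACE (Chandra, Kozen, & Stockmeyer, 1981).
- For an integer $k\ge2$ and a real $1\le a<k$, some language of words $w$ is recognised in time $O(|w|^k)$ but not in time $O(|w|^a)$. This holds for deterministic machines (Hennie & Stearns, 1966) and for nondeterministic machines (Cook, 1973). Likewise, P $\ne$ EXP and NP $\ne$ NEXP.

## 3. Computation on scenario graphs

### 3.1. Latch systems and programs

A *latch system* consists of $\mathcal C$, $k$, a set of variables, and a family of triples of distinct variables. A *solution* on a scenario graph gives each variable $i$ a value $z_i(\nu)\in[0,1]$ at each node, such that every triple sums to 1 at every node. In addition, each variable is of one of four kinds.

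- The *availability variable* of $c\in\mathcal C$ equals 0 if $c\in S(\nu)$ and 1 otherwise.
- A *scheduled variable* equals a prescribed bit $\beta_{t(\nu)}$.
- A *latch* satisfies $z_i(\nu')\le z_i(\nu)$ on every arc $\nu'\to\nu$.
- A *free variable* has no further constraint.

A solution is *Boolean* if all its values are 0 or 1. We will see that DC networks realise solutions and AC networks realise Boolean solutions.

It is easier to design latch systems through circuits. A *program* is a circuit of AND and NOT gates, together with *rules* $g\Rightarrow x=y$, where the guard $g$ and the terms $x,y$ are wires. Its inputs are availability variables, scheduled variables and *registers*. Through the first two kinds of input, the circuit knows $S$ and $t$.

Each register has a wire, computed from $S$ and $t$ alone, that says whether it is *on*. It also has a *step* $\tau$, and it may be on only in intervals $\tau$ and $\tau+1$. A *run* assigns a bit to each register at each node such that

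1. all rules hold at all nodes, and
2. a register that is on at both ends of an arc has the same value at both ends.

We call a group of registers a *bank*.

**Lemma 1.** *A program can be converted, in quasi-linear time, into a latch system with linearly many variables, each lying in one, two or three triples. Every wire is a variable, and the following hold on every scenario graph.*

*(a) The latch system has a Boolean solution if and only if the program has a run.*

*(b) In every solution, a NOT gate maps $x$ to $1-x$, and an AND gate with at least one Boolean input outputs the product of its inputs. A rule whose guard equals 1 enforces its equality, and register values satisfy condition 2.*

**Proof.** Register values, gate outputs and slacks are free variables. Constants are fresh scheduled variables. A NOT gate is the triple $x+\bar x+0=1$. An AND gate with inputs $x,y$ and output $a$ consists of

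$$a+s_1+\bar x=1,\qquad a+s_2+\bar y=1,\qquad s_1+y+s_3=1. \tag{4}$$

These imply the inequalities $\max\{0,x+y-1\}\le a\le\min\{x,y\}$ of McCormick (1976). Hence $a=xy$ if either input is Boolean. If both are, then (4) holds with the Boolean slacks $x(1-y)$, $y(1-x)$ and $(1-x)(1-y)$. A rule is the triple $(g\wedge x)+\overline{(g\wedge y)}+0=1$.

For each register $\rho$, add two latches $\rho^+,\rho^-$ and the rules

$$\text{on}\Rightarrow\rho^+=\rho,\qquad\text{on}\Rightarrow\rho^-=\bar\rho .$$

If $\rho$ is on at both ends of an arc, then neither $\rho$ nor $1-\rho$ can decrease along it. This proves (b), and it shows that a Boolean solution gives a run.

Conversely, take a run. Wherever $\rho$ is off, set both of its latches to 0 if $t\le\tau$ and to 1 if $t>\tau$. On any arc, either both latches are 0 at the tail, or both are 1 at the head, or $\rho$ is on at both ends. In each case they do not decrease. This proves (a).

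Finally, if a variable lies in more than three triples, replace its occurrences by the members of a chain of copies, each obtained from the preceding one by two NOT gates. Attach a NOT gate to every unused variable. The conversion needs only local replacements and sorting. □

### 3.2. Comprehensive formulation: LASCOPF$_k$

On the comprehensive tree, each interval provides one alternation of quantifiers.

**Lemma 2.** *Given a sentence $\exists X_1\forall Y_1\cdots\forall Y_{T-1}\exists X_T\,\varphi$ with blocks of Boolean variables, one can construct in polynomial time a program that has a run on the comprehensive tree if and only if the sentence is true.*

**Proof.** Take one contingency for each universal variable and let $k=|\mathcal C|$. For $1\le t\le T$, take a bank $B_t$ with room for $(X_1,Y_1,\dots,Y_{t-1},X_t)$, which is on throughout intervals $t$ and $t+1$. In interval $t\ge2$, the rules require $B_t$ to begin with the contents of $B_{t-1}$, followed by the indicator vector of $S\cap Y_{t-1}$. In interval $T$, they also require $B_T$ to satisfy $\varphi$.

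A winning existential strategy gives a run, by filling in $X_t$ from the root downwards. Conversely, a run gives a winning strategy. When $Y_t$ is played, move to the child in which exactly the true variables of $Y_t$ have newly failed, in a fixed order, and read $X_{t+1}$ there. □

### 3.3. Reduced formulation: LASCOPF-r$_k$

In the ordered graph, a node in interval 3 is tied to all of its prefixes in interval 2. It can therefore inspect a whole path of a game tree.

**Lemma 3.** *Given a quantified Boolean sentence, one can construct in polynomial time a program with the following properties.*

*(a) It has a run on the comprehensive tree.*

*(b) If the sentence is true, it has a run on the ordered graph.*

*(c) If its latch system has a solution on the ordered graph, the sentence is true.*

**Proof.** Write the sentence as $Q_1y_1\cdots Q_ky_k\,\varphi(y)$ with $k\ge2$. We also read $Q_h$ as a binary operation, namely OR for $\exists$ and AND for $\forall$. Let $\mathcal C=\{1,\dots,k\}\times\{0,1\}$. For $y\in\{0,1\}^h$, let $\sigma_y$ be the sequence $((1,y_1),\dots,(h,y_h))$ and let $S_y$ be its underlying set.

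For $0\le h<k$, bank $h$ has step 2 and consists of a flag and two registers $a_{h,0},a_{h,1}$. If $t=2$ and $S=S_y$ with $|y|=h<k$, then bank $h$ is on and its flag must be 1. If $t=3$ and $S=S_y$ with $|y|=k$, then all banks are on. In that case, provided that all flags are 1, we require

$$Q_1(a_{0,0},a_{0,1})=1,\qquad a_{h-1,y_h}=Q_{h+1}(a_{h,0},a_{h,1})\ \ (1\le h<k),\qquad a_{k-1,y_k}=\varphi(y). \tag{5}$$

We use a separate rule for each value of $y_h$. In all other cases the banks are off.

(a) In the tree, a node in interval 3 has one parent, at which at most one bank is on. We may therefore set one of its flags to 0, and (5) is not imposed.

(b) At a node in interval 2 with set $S_y$ and $|y|=h<k$, let $a_{h,\beta}$ be the truth value of the sentence that remains after fixing its first $h+1$ variables to $y\beta$. At a node in interval 3 with set $S_y$ and $|y|=k$, fill bank $h$ with the values for the prefix of $y$ of length $h$. Set all flags to 1. Then (5) holds. Condition 2 holds because $S_{y'}\subseteq S_y$ only if $y'$ is a prefix of $y$.

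(c) For $|y|=k$, the node $(3,\sigma_y)$ receives an arc from $(2,\sigma_{y'})$ for every prefix $y'$ of $y$. By Lemma 1(b), all its flags equal 1 and its banks hold the values stored at those nodes. The last equation of (5) shows that the stored values of $a_{k-1,\beta}$ are the truth values used in (b). By downward induction on $h$, the middle equation shows the same for every $a_{h,\beta}$. The first equation then says that the sentence is true. □

### 3.4. Unordered contingencies: LASCOPF-ru$_k$

In the unordered graph, a node with $k$ outages is tied to several nodes with $k-1$ outages. We use the latter to store a computation and the former to check it. To obtain the exponent $k$, we arrange the computation so that every check concerns addresses that differ in at most one bit. The recursion below is a variant of the oblivious simulations of Hennie & Stearns (1966) and Pippenger & Fischer (1979).

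Our machines have two-way infinite tapes. The heads start at cell 0, and the input is written on the first tape from cell 0 onwards. A machine has at most two choices per step and idles after halting. These conventions cost at most a constant factor in time.

**Lemma 4.** *Fix a multitape machine $\mathcal M$. Given a word $w$ and integers $k\ge2$ and $b\ge1$ with $W=2^b\ge|w|$, one can construct in time $W(kb)^{O(1)}$ a program with outage bound $k$ and $(k-1)W$ contingencies that has the following properties.*

*(a) It has a run on the ordered graph.*

*(b) It has a run on the unordered graph if and only if $\mathcal M$ accepts $w$ within $W^k$ steps.*

*(c) If $\mathcal M$ is deterministic and the latch system has a solution on the unordered graph, then $\mathcal M$ accepts $w$ within $W^k$ steps.*

**Proof.** *Step 1: records.* Put $m=kb$ and consider a computation of $2^m=W^k$ steps. For a level $0\le l\le m$, write an address $x\in\{0,1\}^m$ as $ar$, where $r$ consists of the last $l$ bits. We also read bit strings as integers.

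The *block* $(l,a)$ consists of the $2^l$ steps between times $a2^l$ and $(a+1)2^l$. Its *window* on a tape is the range of cells $[h-2^l,h+2^l)$, where $h$ is the head position when the block begins. A block changes no cell outside its window, and its window contains the windows of its two halves. The window contains exactly two cells congruent to $r$ modulo $2^l$.

The record $I_l(x)$ lists the state, the head positions and, for each tape, the positions and contents of these two cells when the block begins. The record $O_l(x)$ lists the state, the head positions, and the positions and contents of the same cells when the block ends. Each record has $O(m)$ bits. Let $\xi(x)$ be the choice bit of step $x$, which we omit for deterministic machines.

For $l\ge1$, let $x_0=a0r$ and $x_1=a1r$, where $r$ now has $l-1$ bits. The records obey the following recurrences.

- (R1) $I_m(x)$ is determined by $x$ and $w$.
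- (R2) $I_{l-1}(x_0)$ is determined by $I_l(x_0)$ and $I_l(x_1)$.
- (R3) $I_{l-1}(x_1)$ is determined by these two records and $O_{l-1}(x_0)$.
- (R4) $O_l(x_0)$ and $O_l(x_1)$ are determined by these three records and $O_{l-1}(x_1)$.
- (R5) $O_0(x)$ is determined by $I_0(x)$ and $\xi(x)$.

To verify (R2)–(R4), note that $I_l(x_0)$ and $I_l(x_1)$ together list all cells of the window of block $(l,a)$ that are congruent to $r$ modulo $2^{l-1}$. Every change to such a cell during the first half appears in $O_{l-1}(x_0)$, and every change during the second half appears in $O_{l-1}(x_1)$. The state and head positions at the beginning, middle and end of the block appear in the same records. For (R5), a window at level 0 contains the scanned cell.

Given the address, each of (R2)–(R5) is computed by a circuit of size $m^{O(1)}$. The recurrences are acyclic. Indeed, we can evaluate first the $I$-records of a block, then its two halves recursively, and then its $O$-records. Hence, for given choice bits, their only solution is the set of records of the corresponding computation.

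*Step 2: the program.* Write $x=(y,i)$, where the *slot* $i$ consists of the last $b$ bits and $y=(y_1,\dots,y_{k-1})$ consists of $k-1$ numbers of $b$ bits. *Page* $y$ contains all records and choice bits with addresses $(y,i)$. It has $O(Wm^2)$ bits. Two pages are *adjacent* if their indices differ in exactly one bit. Every recurrence involves one page or two adjacent pages.

Let

$$\mathcal C=\{1,\dots,k-1\}\times\{0,\dots,W-1\},\qquad S_y=\{(h,y_h):1\le h<k\}. \tag{6}$$

If $y$ and $y'$ are adjacent, then $S_y\cup S_{y'}$ has $k$ elements. Its only subsets of the form $S_{y''}$ are $S_y$ and $S_{y'}$.

There are two banks, numbered 0 and 1, with step 2. Each has room for a page and a flag. Page $y$ uses the bank given by the parity of the number of ones in $y$, so adjacent pages use different banks.

- If $t=2$ and $S=S_y$, the bank of $y$ is on and its flag must be 1.
- If $t=3$ and $S=S_y\cup S_{y'}$ for adjacent $y,y'$, both banks are on. Provided that both flags are 1, we require all recurrences that involve only these two pages. Under the same proviso, if one of them is page 0, we require the state in $O_m(0)$ to be accepting.

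In all other cases the banks are off.

A circuit of size $Wm^{O(1)}$ recognises these cases and extracts $y,y'$. It does so by computing, for each $h$, the number of outages $(h,i)$ and the least and greatest such $i$.

We use a separate subcircuit for each slot, level, type of recurrence, and placement of the addresses involved in the two banks. Apart from the address, it reads only the registers on which that recurrence depends. Its output is equated bit by bit with the record that it determines, under a guard that depends only on $t$, $S$ and the flags.

For (R1), the two cells are $x-2^m$ and $x$. They are blank on every tape, except that cell $x$ of the first tape holds symbol $i$ of $w$ when $y=0$ and $i<|w|$. This symbol is built into the subcircuit of slot $i$. There are $O(Wm)$ subcircuits, each of which can be written down in time $m^{O(1)}$.

*Step 3: the three properties.* In the ordered graph, a sequence of length $k$ has only one prefix of length $k-1$. Thus at most one bank of a node in interval 3 is constrained by its incoming arcs. Set the flag of the other bank to 0 and fill all pages with zeros. This proves (a).

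If $\mathcal M$ accepts, store page $y$ of an accepting computation at $(2,S_y)$, store both pages at $(3,S_y\cup S_{y'})$, and set the flags to 1. This is a run on the unordered graph.

Conversely, in any run on that graph, $(3,S_y\cup S_{y'})$ receives both flags and both pages from interval 2. Every page has an adjacent page, so the pages stored in interval 2 satisfy all recurrences and the acceptance rule. Step 1 now proves (b).

For (c), Lemma 1(b) shows that the flags equal 1 and the pages are copied exactly, even if the solution is not Boolean. Consider the records in the evaluation order of Step 1. Each one equals the output of a subcircuit whose inputs are, by induction, Boolean and correct. Hence all records are those of the computation of $\mathcal M$, and its final state is accepting. □

## 4. LASCOPF with DC power flow

We now turn a latch system from Lemma 1 into a network. The following preparation serves both power flow models.

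Add to each triple a fresh scheduled variable equal to 1. The constraint becomes

$$\sum_{i\in E}z_i=2 \tag{7}$$

for a *quadruple* $E$. Let $d_i\le3$ be the number of quadruples that contain $i$.

The network has a *hub* $o$ and one bus for each variable $i$. All lines are lossless and have unit reactance. With $H$ equal to twice the number of lines, the hub has demand $H$ and a generator with range $[0,2H]$, ramping limit $2H$ and initial output $H$. The rest of the network will enforce (7) and make the net active injection at bus $i$ equal to

$$\gamma_i\left(z_i-\tfrac12\right) \tag{8}$$

for a constant $\gamma_i>0$. Bus $i$ has the demand and the generator shown in Table 2. The generator at the availability bus of $c$ is the contingency $c$, and no other generator can fail.

**Table 2.** Data at bus $i$, in multiples of $\gamma_i$.

| Kind | Demand | Generator range | Ramping limit | Initial output | Generation implied by (8) |
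|---|---|---|---|---|---|
| Free | $1/2$ | $[0,1]$ | $1$ | $0$ | $z_i$ |
| Availability | $1/2$ | $[1,1]$ | $1$ | $1$ | $z_i$ |
| Scheduled | $3/2-\beta_t$ | $[1,1]$ | $1$ | $1$ | $z_i+1-\beta_t$ |
| Latch | $(T-t+1)/2$ | $[0,T/2+1]$ | $1/2$ | $T/2$ | $z_i+(T-t)/2$ |

In the first three rows, the generator limits express exactly the condition on that kind of variable, and the ramping limit is redundant. For a latch, (3) becomes $|z_i(\nu)-z_i(\nu')-\frac12|\le\frac12$, that is,

$$0\le z_i(\nu)-z_i(\nu')\le1. \tag{9}$$

The initial output corresponds to the value $z_i=0$ before the root.

**Lemma 5.** *A latch system as in Lemma 1 can be converted, in quasi-linear time, into a DC instance with linearly many buses, lines and generators. On every scenario graph, the instance is feasible if and only if the latch system has a solution.*

**Proof.** Join every bus $i$ to the hub. For each quadruple $E$, add buses $E^+$ and $E^-$, each joined to the hub and to the four members of $E$. Bus $E^+$ has a generator with output fixed at 1, and bus $E^-$ has demand 1. The lines from $E^\pm$ to the hub have limit $1/5$. All other lines have limit 2.

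Normalise $\theta_o=0$ and put $z_i=\theta_i+\frac12$. Power balance at $E^\pm$ reads

$$5\theta_{E^\pm}=\sum_{i\in E}\theta_i\pm1 .$$

The two limits $|\theta_{E^\pm}|\le1/5$ hold together exactly when $\sum_{i\in E}\theta_i=0$, which is (7). In that case $\theta_{E^+}+\theta_{E^-}=0$, so the injection at $i$ is (8) with $\gamma_i=1+2d_i$.

Suppose that the instance is feasible. By Table 2 and (9), all variables are nonnegative and satisfy the conditions of their kinds. Each original variable lies in a triple and is therefore at most 1. We obtain a solution.

Conversely, a solution gives angles in $[-\frac12,\frac12]$. The limits of 2 are then met, and the hub generator can balance the system at every node. □

For the comprehensive formulation, convexity keeps certificates of infeasibility small. The proof applies Helly's theorem at each node, as is done for scenario programs by Calafiore & Campi (2005).

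**Lemma 6.** *If DC-LASCOPF$_k$ is infeasible, then it is already infeasible on a subtree that contains the root and in which every node has at most $|\mathcal G|+1$ children.*

**Proof.** Take an inclusion-minimal infeasible subtree that contains the root. Let $\nu$ be one of its nodes, with children $\mu_1,\dots,\mu_d$. Let $K_0$ be the set of values of $p(\nu)$ that extend to a feasible solution after the proper descendants of $\nu$ are removed. For $i\ge1$, let $K_i$ be the set of values of $p(\nu)$ for which the constraints of the arc $\nu\to\mu_i$ and of the branch at $\mu_i$ can be satisfied.

The sets $K_0,\dots,K_d\subseteq\mathbb R^{\mathcal G}$ are convex. Their intersection is empty, since these parts of the subtree share only $p(\nu)$. By Helly's theorem, some $|\mathcal G|+1$ or fewer of them have an empty intersection. If $d>|\mathcal G|+1$, a branch can therefore be deleted, contrary to minimality. □

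**Theorem 1.** *Fix $T\ge3$ and consider exact feasibility under DC power flow, with generator contingencies and with line limits in all scenarios. When $k$ is part of the input,*

*(i) DC-LASCOPF$_k$ is coNP-complete;*

*(ii) DC-LASCOPF-r$_k$ is PSPACE-hard;*

*(iii) DC-LASCOPF-ru$_k$ is EXP-complete.*

*Moreover,*

*(iv) for every fixed $k\ge2$ and $\delta>0$, no deterministic multitape Turing machine decides DC-LASCOPF-ru$_k$ in time $O(L^{k-\delta})$.*

**Proof.** (i) The subtree in Lemma 6 has at most $\sum_{t=0}^{T-1}(|\mathcal G|+1)^t$ nodes. Its infeasibility can be verified by linear programming in polynomial time, which gives membership in coNP.

For hardness, take one contingency for each variable of a formula $\varphi$ and let $k=|\mathcal C|$. Consider the program without registers that requires, in interval 2, the indicator vector of $S$ to satisfy $\varphi$. By Lemmas 1 and 5, its instance is feasible exactly when $\varphi$ is a tautology.

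(ii) Combine Lemmas 1, 3 and 5.

(iii) The formulation is a linear program of size $2^{\mathrm{poly}(L)}$, so the problem lies in EXP. For hardness, let $\mathcal M$ be deterministic with running time $2^{\mathrm{poly}(|w|)}$. Let $W\ge2$ be the least power of two with $W\ge|w|$. Choose a polynomially bounded $k\ge2$ such that $W^k$ exceeds the running time, and apply Lemmas 1, 4 and 5.

(iv) We may assume that $\delta<1$. Take a language that is decided by a deterministic $\mathcal M$ in time $O(|w|^k)$ but cannot be decided in time $O(|w|^{k-\delta/2})$. Choose a power of two $W=\Theta(|w|)$ such that $W\ge|w|$ and $W^k$ exceeds the running time of $\mathcal M$.

Lemmas 1, 4 and 5 produce an instance that is feasible exactly when $\mathcal M$ accepts $w$. Since $k$ is fixed, both its length and its construction time are $|w|(\log|w|)^{O(1)}$. An $O(L^{k-\delta})$ algorithm would thus decide the language in time $O(|w|^{k-\delta/2})$, which is a contradiction. □

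The instances in (iv) have $|\mathcal C|=L^{1-o(1)}$. The exponent of the lower bound is therefore that of the number $\Theta(|\mathcal C|^k)$ of dispatches in LASCOPF-ru$_k$.

## 5. LASCOPF with AC power flow

Under AC power flow, voltage limits can force the variables to be Boolean. Bienstock & Verma (2019) also encode exact-one constraints by subnetworks with two operating modes. Their gadget relies on line limits, which the present model drops after an outage, so we use a different one.

**Lemma 7.** *There is an absolute rational constant $\varepsilon_0>0$ with the following property. A latch system as in Lemma 1 can be converted, in quasi-linear time, into an AC instance with linearly many buses, lines and generators such that, on every scenario graph,*

*(a) if the latch system has a Boolean solution, the instance is feasible;*

*(b) if the instance is $\varepsilon_0$-feasible, the latch system has a Boolean solution.*

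**Proof.** Define $\alpha$ by $\cos\alpha=399/401$ and $\sin\alpha=40/401$. Fix the voltage magnitude at 1 at the hub and at every bus $i$. Give each of these buses a synchronous condenser, that is, a generator with active range $[0,0]$ and reactive limit $H$. All other reactive limits and all reactive demands are zero. There are no shunts, and all base-case line limits equal 2.

Add the following buses, which have neither generation nor demand.

- For each variable $i$, a bus $i'$ joined to $i$ and $o$, with voltage magnitude fixed at $\cos\alpha$.
- For each quadruple $E$, a bus joined to its four members, with voltage magnitude fixed at $\cos2\alpha$.

Use Table 2 with $\gamma_i=(1+2d_i\cos2\alpha)\sin2\alpha$. All data are rational.

*Exact dispatches.* At each node of the scenario graph, rotate the voltages so that $v_o=1$. A bus with zero injection and nonzero voltage has zero net current, so its voltage is the mean of the neighbouring voltages. Thus $v_{i'}=(1+v_i)/2$. Given $|v_i|=1$, the limit at $i'$ holds exactly when $\operatorname{Re}v_i=\cos2\alpha$, that is,

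$$v_i=\cos2\alpha+\jmath(2z_i-1)\sin2\alpha\qquad\text{with }z_i\in\{0,1\}. \tag{10}$$

Averaging (10) over a quadruple gives

$$|v_E|^2=\cos^22\alpha+\tfrac14\sin^22\alpha\,\Big(\sum_{i\in E}z_i-2\Big)^2 . \tag{11}$$

Hence the limit at $E$ holds exactly when (7) does, and then $v_E=\cos2\alpha$.

The active flow from bus $n$ to a neighbour $n'$ is $\operatorname{Im}(v_nv_{n'}^*)$. Bus $i$ therefore sends $\frac12\operatorname{Im}v_i$ to $i'$ and $\cos2\alpha\operatorname{Im}v_i$ to each of its $d_i$ quadruples. The total is (8).

For (a), define the voltages by (10) and by averaging. The generators in Table 2 meet their constraints. No line carries apparent power above 2, so the line limits hold, the condensers can supply the reactive power, and the hub generator can balance the active power.

*Approximate dispatches.* For (b), take $\varepsilon$-feasible dispatches with $\varepsilon$ small, and rotate each so that $v_o$ is real and positive. All constants below are absolute, because every bus other than the hub has at most four lines and we do not use power balance at the hub.

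The voltages at $i'$ and $E$ have magnitude at least $1/2$, so they lie within $O(\varepsilon)$ of the means of their neighbours. The limits at $o$, $i$ and $i'$ then give

$$\operatorname{Re}v_i=\cos2\alpha+O(\varepsilon),\qquad(\operatorname{Im}v_i)^2=\sin^22\alpha+O(\varepsilon).$$

Since $\sin2\alpha>0.19$, equation (10) holds up to $O(\varepsilon)$ for a unique bit $z_i$. Consequently, (8) and (11) hold up to $O(\varepsilon)$.

If these bits violate (7), then $|v_E|^2$ exceeds $\cos^22\alpha$ by at least $\frac14\sin^22\alpha-O(\varepsilon)$. If a scheduled or availability variable has the wrong value, or if a latch decreases, then by Table 2 a generation or ramping constraint is violated by at least $\gamma_i-O(\varepsilon)$, where $\gamma_i>0.19$. All of these are impossible for a sufficiently small absolute $\varepsilon=\varepsilon_0$. □

In the dispatches of part (a), all voltage magnitudes lie in $[0.98,1]$ and all angle differences across lines are below $12^\circ$. Limits of zero width are not essential. If every upper limit is raised by $\varepsilon_0/2$, the lemma still holds with tolerance $\varepsilon_0/2$.

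**Theorem 2.** *Fix $T\ge3$ and consider the approximate feasibility problem under AC power flow with generator contingencies. When $k$ is part of the input,*

*(i) AC-LASCOPF$_k$ is $\Sigma^p_{2T-1}$-complete;*

*(ii) AC-LASCOPF-r$_k$ is PSPACE-complete;*

*(iii) AC-LASCOPF-ru$_k$ is NEXP-complete.*

*Moreover,*

*(iv) for every fixed $k\ge2$ and $\delta>0$, no nondeterministic multitape Turing machine solves the problem for AC-LASCOPF-ru$_k$ in time $O(L^{k-\delta})$.*

*All lower bounds hold with the fixed tolerance $\varepsilon_0$ on lossless networks with unit reactances.*

**Proof.** The lower bounds in (i) and (ii) follow from Lemmas 2 and 3, respectively, together with Lemmas 1 and 7. For (iii) and (iv), repeat the proofs of Theorem 1(iii) and (iv) with a nondeterministic machine. Use Lemma 4(b), Lemma 7 in place of Lemma 5, and the nondeterministic time hierarchy.

For the upper bounds, note that the input limits bound all variables. On the resulting region, the constraint functions have Lipschitz constants $2^{\mathrm{poly}(L)}$. Rounding a feasible solution to $\mathrm{poly}(L,\log(1/\varepsilon))$ bits per coordinate therefore gives an $\varepsilon$-feasible one. For rounded dispatches, each relaxed constraint can be checked in rational arithmetic after squaring moduli. It thus suffices to decide whether a rounded $\varepsilon$-feasible solution exists.

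On the comprehensive tree, guess the dispatch at the root, choose a child universally, guess its dispatch, and continue up to interval $T$. Then check the constraints along this path. This uses $2T-1$ quantifier blocks.

On the ordered graph, start with the empty sequence. At a sequence $\sigma$, guess the dispatches of all nodes $(t,\sigma)$. Check their static constraints and their incoming ramping constraints. These involve only the initial dispatch and dispatches of $\sigma$ or its prefixes, which have already been guessed. If $|\sigma|<k$, choose the next contingency universally. This is an alternating polynomial-time procedure, so the problem lies in PSPACE.

On the unordered graph, guess all dispatches and check all constraints in exponential time. □

Two remarks are in order. First, the contrast between (i) and (iii) persists without a tolerance. Exact feasibility of AC-LASCOPF$_k$ is a first-order sentence over the reals of polynomial length with $2T-1$ quantifier blocks. Sentences with a fixed number of blocks can be decided in time $2^{\mathrm{poly}(L)}$ (Renegar, 1992). No such algorithm exists for AC-LASCOPF-ru$_k$ unless EXP $=$ NEXP.

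Second, part (iv) limits further reformulation. Feasibility of a 0–1 linear program can be verified nondeterministically in quasi-linear time, by guessing values and sorting. Hence, for fixed $k\ge2$, no $O(L^{k-\delta})$-time procedure can turn every instance into a 0–1 program that is feasible exactly when AC-LASCOPF-ru$_k$ is.

## 6. Consequences

### 6.1. Conditions for equivalence

We now return to the question of exact conditions raised by Varawala et al. (2023). In this section, DC power flow again includes line limits in all scenarios.

**Theorem 3.** *Fix $T\ge3$ and let $k$ be part of the input. The following hold even for instances with linear costs on which all three formulations are feasible.*

*(i) Deciding whether LASCOPF-r$_k$ and LASCOPF$_k$ have the same optimal value is PSPACE-hard under both DC and AC power flow.*

*(ii) Deciding whether LASCOPF-ru$_k$ has the same optimal value as LASCOPF-r$_k$, or as LASCOPF$_k$, is EXP-hard under DC power flow and NEXP-hard under AC power flow.*

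**Proof.** Take the latch system of Lemma 3 for (i) and that of Lemma 4 for (ii), with the parameters used in Theorem 1(iii). Add a latch $e$, and replace every guard $g$ by $g\wedge e$, including the guards of the register rules in Lemma 1.

Setting all latches to 0 disables all rules and gives a Boolean solution. Thus all three formulations are feasible. If instead $z_e=1$ at the root, then $z_e=1$ everywhere and we recover the original system.

Build the network of Lemma 5 or Lemma 7. In interval 1, give unit marginal cost to every generator except those at bus $e$. Let all other costs be zero. The network is lossless, so the objective equals a constant minus $\gamma_ez_e(\text{root})$. The minimum is attained by compactness. It equals that constant minus $\gamma_e$ exactly when the original system has a solution on the graph in question, which under AC power flow must be Boolean.

By Lemma 3(a), this is always so on the comprehensive tree in case (i). By Lemma 4(a) and Observation 1, it is always so on both the ordered graph and the comprehensive tree in case (ii). Parts (b) and (c) of the two lemmas complete the reductions. □

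Since P $\ne$ EXP, no necessary and sufficient condition for the equalities in (ii) can be tested in polynomial time. Since NP $\ne$ NEXP, under AC power flow they do not even have certificates that can always be checked in polynomial time. Sufficient conditions remain possible.

### 6.2. Illustrative example: contingency filtering

Contingency filtering seeks a small set of scenarios that determines the outcome (Capitanescu, Glavic, Ernst, & Wehenkel, 2007). By Lemma 6, for $T=3$ an infeasible DC-LASCOPF$_k$ instance is always refuted by $O(|\mathcal G|^2)$ dispatches, whatever the value of $k$. The following example shows that merging scenarios destroys this property when $k\ge3$.

**Theorem 4.** *Fix $k\ge2$ and $T=3$. For every $W\ge2$ and under either power flow model, there is an instance with $O(W)$ buses and generators and $(k-1)W$ contingencies for which LASCOPF-ru$_k$ is infeasible. It has $(k-1)W^{k-2}\binom W2$ outage sets such that omitting any one of them makes the formulation feasible.*

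**Proof.** Use $\mathcal C$ and $S_y$ from (6), and take one register with step 2 for each $(h,i)\in\mathcal C$. Call $y$ a *predecessor* of $y'$ if they differ only in one coordinate $h$ and $y_h<y'_h$. There are $(k-1)W^{k-2}\binom W2$ such pairs, and the sets $S_y\cup S_{y'}$ are distinct.

At $(2,S_y)$, the registers $(h,i)$ with $i\le y_h$ are on. Let $A_y$ be the conjunction of the registers $(h,i)$ with $i<y_h$, taken over all $h$. The empty conjunction is 1. The rules require every register $(h,y_h)$ to equal $A_y$. For $y=(W-1,\dots,W-1)$, they also require $A_y=0$.

At $(3,S_y\cup S_{y'})$, where $y$ is a predecessor of $y'$ in coordinate $h$, only the register $(h,y_h)$ is on. At all other nodes the registers are off. One scan through each group of contingencies identifies these cases and the registers concerned, so the circuit has size $O(W)$. Registers that do not enter $A_y$ are masked by AND gates with a Boolean input.

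In any solution, the node $(3,S_y\cup S_{y'})$ forces the register $(h,y_h)$ at $(2,S_{y'})$ to equal $A_y$. By Lemma 1(b) and induction on $\sum_hy_h$, we get $A_y=1$ for all $y$. This contradicts the rule at $(W-1,\dots,W-1)$.

Now omit the outage set of one pair, in which $\hat y$ is a predecessor of $\hat y'$ in coordinate $\hat h$. Put $A_y=0$ if $y\ge\hat y'$ componentwise, and $A_y=1$ otherwise. At $(2,S_y)$, give each register $(h,i)$ that is on the value of $A$ at the index obtained from $y$ by replacing $y_h$ with $i$. The one exception is the register $(\hat h,\hat y_{\hat h})$ at $(2,S_{\hat y'})$, which we set to 0.

The conjunction at $\hat y'$ is then 0. Every other $y\ge\hat y'$ has a predecessor that is at least $\hat y'$, so its conjunction is 0 too. No remaining $y$ has such a predecessor, so its conjunction is 1. All rules hold, and every remaining node in interval 3 receives equal values for its register. This is a run, and Lemmas 1, 5 and 7 give the instances. □

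Thus, for fixed $k$, a filter that only discards scenarios and preserves the answer of LASCOPF-ru$_k$ may have to retain a constant fraction of all outage sets.

## 7. Conclusion

We studied the effect of merging contingency scenarios in LASCOPF for a fixed horizon $T\ge3$. With $k$ in the input, approximate AC feasibility lies in the polynomial hierarchy for the comprehensive formulation. It becomes PSPACE-complete when outage times are forgotten and NEXP-complete when their order is forgotten as well. Under DC power flow with post-contingency line limits, the first formulation is coNP-complete and the last is EXP-complete. The cause is that a shared dispatch must be reachable from several histories at once, which lets it compare decisions made in scenarios that exclude each other.

For fixed $k\ge2$, we showed unconditionally that no multitape Turing machine decides LASCOPF-ru$_k$ in time $O(L^{k-\delta})$. For $k$ in the input, we showed that its equivalence to the comprehensive formulation has no polynomial-time characterisation.

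It remains open whether a similar separation holds for the DC model without post-contingency line limits, or for radial AC networks. The exact complexity of DC-LASCOPF-r$_k$, between PSPACE and EXP, is also open.
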